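# Critical Dimensions of Thermodynamic Concentration: Optimal Error Bars for Currents from the Mean Dissipation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how tightly the *mean* entropy production confines a generalized current when nothing is known about the peak dissipation rate. We consider stationary overdamped diffusions with additive noise and $d\ge2$ degrees of freedom, and smooth currents observed in a cubic window on which the stationary density has bounded contrast. Given a spectral gap, and beyond one diffusion time of the window, the answer depends on $d$. For $d\le3$ every such current is sub-Gaussian, arbitrarily far from equilibrium. The worst-case probability of a large deviation $a$ decays as $e^{-ca^{4/3}}$ for $d=4$, exponentially for $d=5$, and only as $a^{-2(d-3)/(d-5)}$ for $d\ge6$. For each fixed admissible density and each current that is not a total derivative, the resulting confidence radius is optimal up to a constant factor, at all dissipation rates and all sufficiently large times and confidence levels. When the current is measured against the time spent in the window, the upper bounds need no spectral gap. The main tool is a gauge transformation of the observable that hides the most dissipative cross sections of the window.

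---

Heat, work, and particle fluxes recorded along a trajectory of a small system are generalized currents, $\overline J_t=t^{-1}\int_0^tU(X_s)\circ dX_s$ [1]. The thermodynamic uncertainty relation (TUR) bounds their fluctuations from below with a single thermodynamic number, the mean entropy production rate [2].

An error bar requires a bound in the other direction. Inverse TURs supply one for the variance [3,4]. For diffusions, Bebon and Godec [5], building on their work with Rohde [6], recently obtained one for the whole distribution. For a stationary trajectory, their confidence radius at level $1-\alpha$ is

$$
2\sqrt{\|Q\|_\infty}\left[\sqrt{\Big(1+\frac{\Sigma^U}{\lambda_{\rm gap}}\Big)\frac{\log(2/\alpha)}{t}}+\frac{\sqrt{\Sigma^U_\infty}}{\lambda_{\rm gap}}\,\frac{\log(2/\alpha)}{t}\right]. \tag{1}
$$

Here $Q=U\cdot DU$, $D$ is the diffusion matrix, and $\lambda_{\rm gap}$ is the spectral gap. The rates $\Sigma^U$ and $\Sigma^U_\infty$ are the mean and the peak dissipation on the support of $U$.

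Two of these inputs are hard to obtain. A thin, fast vortex makes $\Sigma^U_\infty$ arbitrarily large at fixed mean dissipation. A distant trap makes $\lambda_{\rm gap}$ arbitrarily small without changing the dynamics under observation. Ref. [5] asks whether entropy production bounds current tails from above, and whether irreversibility changes their shape. For the mean entropy production alone, Eq. (1) leaves both questions open.

Here we answer them for smooth currents in a window of bounded density contrast. We remove the peak rate and, for a given density, find the best possible confidence radius up to constants. There are two critical dimensions. Gaussian error bars hold at all deviation scales exactly when $d\le3$. The observation time grows only logarithmically in $1/\alpha$ exactly when $d\le5$. We also show that the gap is needed only to control how long the trajectory stays in the window.

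The closest tools come from two fields. Sobolev inequalities give Bernstein bounds for unbounded density-type observables [7]. Applied directly to currents they lose one dimension, and with it the Gaussian bound in $d=3$. In the regularity theory of incompressible drifts and degenerate elliptic equations, one dimension is gained by selecting good spheres [8,9]. Albritton and Dong [10] used this to bound heat kernels for steady drifts in $L^p$ with $p>(d-1)/2$, and gave counterexamples concentrated on a line. We borrow both the idea of slicing and the geometry of those examples. A current, however, depends on the entire path, and its error must be small relative to its mean. We handle this with a gauge transformation, which also covers the endpoint $d=5$ and all higher dimensions.

*Setup.—* Choose coordinates in which the noise is isotropic, with diffusion constant $D$. The window $\Omega$ is a cube of side $\ell$. We measure lengths in units of $\ell$ and times in units of $\ell^2/D$, so that $\Omega=[0,1]^d$ and

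$$
dX_s=b(X_s)\,ds+\sqrt2\,dB_s ,\qquad X_s\in\mathbb R^d,\quad d\ge2 . \tag{2}
$$

The dimension $d$ counts all degrees of freedom. The drift $b$ is smooth and Lipschitz, and there is an invariant probability measure $d\mu=p_s\,dx$. The Lipschitz constant enters none of our upper bounds. We write $\mathbb P$ for the stationary law and $\langle\cdot\rangle$ for averages over $\mu$.

The local mean velocity $v=b-\nabla\log p_s$ satisfies $\nabla\cdot(p_sv)=0$, and $|v|^2$ is the local entropy production rate. The gap $\lambda_{\rm gap}\ge0$ is the best constant in $\lambda_{\rm gap}\mathrm{Var}_\mu f\le\langle|\nabla f|^2\rangle$.

The field $U$ is smooth, supported in the interior of $\Omega$, and scaled so that $|U|\le1$ and $|\partial_iU_l|\le1$. We write $J_t=J_t(U)=t\overline J_t$, and $j=\langle v\cdot U\rangle$ is the mean of $\overline J_t$. With $\mu_\Omega=\mu(\Omega)$, define

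$$
T_t=\int_0^t\mathbb 1_\Omega(X_s)\,ds,\qquad j_\Omega=\frac{j}{\mu_\Omega},\qquad \Sigma_\Omega=\frac{\langle|v|^2\mathbb 1_\Omega\rangle}{\mu_\Omega},\qquad \Gamma=\frac{\max_\Omega p_s}{\min_\Omega p_s}. \tag{3}
$$

Thus $j_\Omega$ and $\Sigma_\Omega$ are the mean current and the mean dissipation per unit time spent in the window, and $\Gamma$ is the density contrast. The Cauchy–Schwarz inequality gives $|j_\Omega|\le\sqrt{\Sigma_\Omega}$.

Our results involve one radius. Put $L=\log(4/\alpha)$, $\eta=\sqrt{L/t}$, and $\gamma_d=2(d-3)/(d-5)$ for $d\geq 6$. Let

$$
R(t,\alpha,\Sigma)=\eta+\sqrt\Sigma\times
\begin{cases}
\eta, & d\le5,\ \eta\le1,\\
\eta^{(d-1)/2}, & d\le5,\ \eta\ge1,\\
\eta+t^{-1}(t/\alpha)^{1/\gamma_d}, & d\ge6 .
\end{cases} \tag{4}
$$

*Local concentration inequality.—* The first result assumes no rate of mixing.

**Theorem 1.** *There is a constant $C$, depending only on $d$ and $\Gamma$, with the following property. Let $t>0$, $0<\alpha<1$, and $T\ge1$. If $d\ge6$, assume also that $T\ge\mu_\Omega t$. Then*

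$$
\mathbb P\Big(|J_t-j_\Omega T_t|>C\,(T_t+T)\,R(T,\alpha,\Sigma_\Omega)\Big)\le\frac\alpha2 . \tag{5}
$$

*The same holds on the unit torus, with $\Omega$ the whole torus and $U$ periodic.*

The free parameter $T$ is best chosen close to the time spent in the window. The diffusion time $\ell^2/D$, our unit of time, has replaced $1/\lambda_{\rm gap}$. In particular, the theorem covers subgeometrically ergodic dynamics.

*Concentration of time averages.—* A gap controls the fluctuations of $T_t$ and turns Eq. (5) into a bound on $\overline J_t$.

**Corollary 2.** *If $\lambda_{\rm gap}>0$ and $t\ge1$, then, with $C=C(d,\Gamma)$,*

$$
\mathbb P\Big(|\overline J_t-j|>C\big(1+\lambda_{\rm gap}^{-1/2}\big)R(t,\alpha,\Sigma_\Omega)\Big)\le\alpha . \tag{6}
$$

*Consequently, for all $a>0$ and with constants depending only on $d$, $\Gamma$, and $\lambda_{\rm gap}$,*

$$
\mathbb P\big(|\overline J_t-j|>a\big)\le 4\exp\Big[-\frac{c\,ta^2}{1+\Sigma_\Omega}\Big]+
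\begin{cases}
0, & d=2,3,\\[2pt]
4\exp\big[-c\,t\,(a/\sqrt{\Sigma_\Omega})^{4/3}\big], & d=4,\\[2pt]
4\exp\big[-c\,t\,a/\sqrt{\Sigma_\Omega}\big], & d=5,\\[2pt]
C\,t\,\big(\sqrt{\Sigma_\Omega}/(ta)\big)^{\gamma_d}, & d\ge6 .
\end{cases} \tag{7}
$$

For one particle in three-dimensional space, dissipation therefore only widens the Gaussian bound. No exponential regime appears, however unevenly the driving is distributed.

*Optimality.—* Every term of Eq. (4) is needed. Call a positive density $p_s$ *admissible* if $\nabla\log p_s$ is smooth and Lipschitz and $\lambda_{\rm gap}>0$. Fix such a density and a field $U$. Let $R^*(t,\alpha,\Sigma)$ be the smallest radius such that $\mathbb P(|\overline J_t-j|>R^*)\le\alpha$ for all dynamics (2) with density $p_s$ and $\Sigma_\Omega\le\Sigma$.

**Theorem 3.** *Let $p_s$ be admissible, and suppose that $U$ is not a gradient. There are positive constants $c,C,t_0,\alpha_0$, depending only on $p_s$ and $U$, such that*

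$$
c\,R(t,\alpha,\Sigma)\le R^*(t,\alpha,\Sigma)\le C\,R(t,\alpha,\Sigma) \tag{8}
$$

*for all $\Sigma\ge0$, $t\ge t_0$, and $\alpha\le\alpha_0$.*

Gradients must be excluded, since for them $J_t$ is bounded. The lower bound is attained by smooth ring-shaped vortices (App. A).

Theorem 3 describes the worst case over a class of systems. Each individual smooth system with a gap has sub-Gaussian currents [Eqs. (S6) and (S7)]. For $d\ge4$, however, the mean dissipation cannot bound their variance proxy.

Some information on the density is also indispensable. With only $U$, $\Sigma_\Omega$, and a lower bound on the gap, the Chebyshev scaling $\alpha^{-1/2}$ cannot be improved by any power, in any dimension $d\ge2$ (App. C).

*Explicit constants for tracer dispersion.—* We have not optimized the constants above, and for mild driving Eq. (1) may be numerically smaller. In one standard setting the method gives small constants.

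**Proposition 4.** *On the unit torus in dimension $d=2$ or $3$, let $b=v$ be smooth and divergence free, with $\int v_1\,dx=0$. Let $\Sigma=\int|v|^2dx$ and $\lambda_{\rm gap}=4\pi^2$, and let $J_t$ be the unwrapped displacement along $x_1$. For all $t>0$ and $y\ge0$,*

$$
\mathbb P(J_t\ge1+y)\le\exp\Big[-\frac{y^2}{4t\,(1+\kappa_d\Sigma/\lambda_{\rm gap})}\Big],\qquad \kappa_2=1,\quad\kappa_3=4 . \tag{9}
$$

*The value $\kappa_2=1$ is optimal.*

In the plane, and up to a shift by one period, this is the concentration inequality of Ref. [5] with the peak rate deleted.

*Thermodynamic uncertainty quantification.—* By Eq. (6), an accuracy $\varepsilon\le1$ is reached with confidence $1-\alpha$ once $t$ exceeds

$$
t_{\min}=C\left[\frac{(1+\Sigma_\Omega)\log(4/\alpha)}{\varepsilon^2}+\mathbb 1_{d\ge6}\Big(\frac{(\sqrt{\Sigma_\Omega}/\varepsilon)^{\gamma_d}}{\alpha}\Big)^{1/(\gamma_d-1)}\right], \tag{10}
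$$

where $C=C(d,\Gamma,\lambda_{\rm gap})$. In the setting of Theorem 3, for small $\varepsilon$ and $\alpha$, no time $t\ge t_0$ of smaller order gives this guarantee for the time average. For two particles in three dimensions ($d=6$), the required time grows as $\alpha^{-1/5}$.

For $d\le5$, Theorem 1 also gives an interval that adapts to the observed occupation time. Put $\eta_t^2=\log[4(1+\log_2T_t)^2/\alpha]/T_t$. At any fixed $t$, with probability at least $1-\alpha$,

$$
T_t\ge1\ \text{ and }\ \eta_t\le1\quad\Longrightarrow\quad\Big|\frac{J_t}{T_t}-j_\Omega\Big|\le C\big(1+\sqrt{\Sigma_\Omega}\big)\eta_t , \tag{11}
$$

with $C=C(d,\Gamma)$ (App. B). Since $|j_\Omega|\le\sqrt{\Sigma_\Omega}$, this can be solved for the dissipation itself:

$$
\sqrt{\Sigma_\Omega}\ \ge\ \frac{|J_t/T_t|-C\eta_t}{1+C\eta_t}.
$$

Equation (1) cannot be inverted in this way without prior knowledge of the peak rate and the gap.

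*Conclusion.—* For smooth currents in a window of bounded density contrast, the mean entropy production does bound fluctuations from above, and the number of degrees of freedom decides how well. Heavier-than-Gaussian worst-case tails first occur at $d=4$. Exponential concentration is lost at $d=6$. The global relaxation time matters only through the time spent in the window. We have not treated underdamped dynamics, and the best constants remain unknown except in the planar case of Proposition 4.

## End Matter

*Appendix A: Proof sketch.—* This appendix explains the exponents. Complete proofs are in the Supplemental Material.

A ring-shaped vortex of thickness $r$ and fixed length has volume of order $r^{d-1}$. At mean dissipation $\Sigma$, its speed is of order $\sqrt\Sigma\,r^{-(d-1)/2}$. A trajectory stays in it for a time $t$ with probability about $e^{-t/r^2}$. Eliminating $r$ gives the exponent $t(a^2/\Sigma)^{2/(d-1)}$, which is Gaussian at $d=3$.

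A single passage through the ring lasts about $r^2$ and contributes $\sqrt\Sigma\,r^{(5-d)/2}$ to $J_t$. For $d\ge6$ this diverges as $r\to0$, and it produces a polynomial term of Fuk–Nagaev type [11].

The upper bound must exclude anything worse, such as dissipation concentrated near points. Adding a gradient to $U$ changes $J_t$ only by a boundary term. We choose the gradient so that each component $U_i$ is small on those cross sections $\{x_i=\text{const}\}$ where $v_i$ is large. Sobolev inequalities can then be applied in $d-1$ dimensions.

*Appendix B: Adaptive intervals and initial conditions.—* To prove Eq. (11), apply Theorem 1 with $T=2^i$ and with $\alpha/(1+i)^2$ in place of $\alpha$, for $i=0,1,\dots$. The failure probabilities sum to $\pi^2\alpha/12<\alpha$. Now choose $i$ with $2^i\le T_t<2^{i+1}$. The corresponding value of $\eta$ is at most $\sqrt2\,\eta_t$. If $\eta_t\le1$, it follows that $R\le2(1+\sqrt{\Sigma_\Omega})\eta_t$.

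For an initial law $\nu$ with $N_\nu=\|d\nu/d\mu\|_{L^2(\mu)}<\infty$, the Cauchy–Schwarz inequality gives $\mathbb P^\nu(E)\le N_\nu\mathbb P(E)^{1/2}$. Hence Eq. (6) holds under $\mathbb P^\nu$ if $R$ is evaluated at $(\alpha/N_\nu)^2$.

*Appendix C: The density contrast cannot be dropped.—* Let $U$ not be a gradient, and use the ring of Sec. S4, centered at $x_0$. Take $p_s\propto e^{-K|x-x_0|^2/2}$ with $K\to\infty$. Then $\lambda_{\rm gap}=K$ and $\mu_\Omega\to1$.

Choose the thickness $r=1/K$. On $\{\rho\le2r\}$ the density varies by a bounded factor and $|\mathcal L\rho^2|$ is bounded, uniformly in $K$. The mass $\epsilon=\mu(\rho\le r)$ satisfies $\log(1/\epsilon)\asymp K$. The vortex with $\Sigma_\Omega=1$ has speed of order $\epsilon^{-1/2}$ and mean current $O(\epsilon^{1/2})$.

By Eq. (S15), the path spends the interval $[0,r^2]$ in the ring with probability at least $c\epsilon$. Apply Eq. (S17) with $2\alpha=c\epsilon$. At fixed $t$ and for large $K$, any valid radius is then at least $c\,\alpha^{-1/2}/[t\log^2(1/\alpha)]$.

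## Supplemental Material

Throughout, $n=d-1$ and $L=\log(4/\alpha)$. Unlabeled norms are $L^2$ norms with respect to Lebesgue measure on the cube or torus in question. In Secs. S2 and S3, constants depend only on $d$ and $\Gamma$.

### S1. Trajectories conditioned on an event

Inequality (S2) below is a dual form of the symmetrization bounds of Refs. [6,12]. We derive it from the forward–backward martingale decomposition [13]. The convexity familiar from $\Phi$-entropies [14] then gives Eq. (S3) as well.

**Lemma S1.** *Let $E$ be an event of probability $\delta>0$, determined by the stationary path on $[0,t]$ in $\mathbb R^d$ or on the torus. Define $h\ge0$ by $\langle hf\rangle=\mathbb E[\int_0^tf(X_s)ds\mid E]$. There is a vector field $u$, vanishing where $h=0$, such that for all smooth compactly supported fields $\xi$ and all $q\in(1,2]$,*

$$
\mathbb E[J_t(\xi)\mid E]=\langle(hv+u)\cdot\xi\rangle, \tag{S1}
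$$

$$
\langle|\nabla\sqrt h|^2\rangle+\Big\langle\frac{|u|^2}{4h}\Big\rangle\le\log\frac1\delta, \tag{S2}
$$

$$
\langle|\nabla h^{q/2}|^2\rangle\le\frac q{q-1}\Big(\frac t\delta\Big)^{q-1}. \tag{S3}
$$

*Gradients are weak gradients, and $0/0=0$.*

*Proof.* The reversed path $X_{t-s}$ solves Eq. (2) with the smooth drift $\nabla\log p_s-v$ and its own Brownian motion [15]. Write $\mathrm{div}_\mu\xi=p_s^{-1}\nabla\cdot(p_s\xi)$. A Stratonovich integral changes sign under time reversal. Converting to Itô form in both directions gives

$$
\pm J_t(\xi)=M_\pm+\int_0^t(\pm v\cdot\xi+\mathrm{div}_\mu\xi)(X_s)\,ds ,
$$

where $M_+=\sqrt2\int_0^t\xi(X_s)\cdot dB_s$ and $M_-$ is its counterpart for the reversed path. Therefore

$$
J_t(\xi)=\int_0^tv\cdot\xi\,ds+\frac{M_+-M_-}2,\qquad\int_0^t\mathrm{div}_\mu\xi\,ds=-\frac{M_++M_-}2 . \tag{S4}
$$

Let $Z=\mathbb 1_E/\delta$. By martingale representation, $Z_s=\mathbb E[Z\mid\mathcal F_s]=Z_0+\sqrt2\int_0^s\zeta\cdot dB$ with $\zeta$ square integrable. We have $h(x)=\int_0^t\mathbb E[Z_s\mid X_s=x]\,ds$, which is bounded. Put $m_+(x)=\int_0^t\mathbb E[\zeta_s\mid X_s=x]\,ds$, and define $m_-$ in the same way from the reversed path.

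The Itô isometry gives $\mathbb E[ZM_\pm]=2\langle m_\pm\cdot\xi\rangle$. Multiply Eq. (S4) by $Z$ and take expectations. The first identity gives Eq. (S1) with $u=m_+-m_-$. The second gives $\nabla h=m_++m_-$.

Let $\Phi_1(z)=z\log z$ and $\Phi_q(z)=z^q/[q(q-1)]$ for $q>1$, so that $\Phi_q''(z)=z^{q-2}$. For $q\in[1,2]$, the function $z^{q-2}|\zeta|^2$ is jointly convex in $(z,\zeta)$. Jensen's inequality and Itô's formula give, for $\epsilon>0$,

$$
t^{1-q}\big\langle(h+t\epsilon)^{q-2}|m_+|^2\big\rangle\le\mathbb E\int_0^t(Z_s+\epsilon)^{q-2}|\zeta_s|^2ds\le\mathbb E\,\Phi_q(Z+\epsilon)-\Phi_q(1+\epsilon).
$$

The same holds for $m_-$. As $\epsilon\downarrow0$, the right side tends to $\log(1/\delta)$ if $q=1$. If $q>1$, its limit is at most $\delta^{1-q}/[q(q-1)]$. Since $|\nabla h|^2+|u|^2=2|m_+|^2+2|m_-|^2$, monotone convergence proves Eqs. (S2) and (S3). ∎

We record three consequences. The Cauchy–Schwarz inequality and Eq. (S2) give

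$$
|\langle u\cdot\xi\rangle|\le2\sqrt{\langle h|\xi|^2\rangle\log(1/\delta)} . \tag{S5}
$$

Since $\langle h\rangle=t$, it follows that

$$
\mathbb P\Big(\Big|J_t(\xi)-\int_0^tv\cdot\xi\,ds\Big|>2\|\xi\|_\infty\sqrt{tL}\Big)\le\frac\alpha2 . \tag{S6}
$$

Indeed, if either one-sided event had probability $\delta>\alpha/4$, conditioning on it would contradict Eq. (S5).

Finally, let $0\le f\le1$ and $\psi=\sqrt{h/t}$. Then

$$
|\langle(\psi^2-1)f\rangle|\le\tfrac12\langle|\psi-1|(\psi+1)\rangle\le\sqrt{\mathrm{Var}_\mu\psi}.
$$

The Poincaré inequality, Eq. (S2), and the same conditioning argument give the known Hoeffding bound [16]

$$
\mathbb P\Big(\Big|\int_0^tf(X_s)\,ds-t\langle f\rangle\Big|>\sqrt{tL/\lambda_{\rm gap}}\Big)\le\frac\alpha2 . \tag{S7}
$$

### S2. A gauge that hides dissipative cross sections

**Lemma S2.** *Let $g_1,\dots,g_d$ be smooth nonnegative functions on $[0,1]$ with $\int_0^1g_i\le1$. There is a smooth function $\phi$, supported in the interior of $\Omega$, such that $|\phi|\le\sqrt d$ and $U'=U-\nabla\phi$ satisfies*

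$$
|U_i'(x)|\le\frac{4ed}{1+g_i(x_i)},\qquad i=1,\dots,d . \tag{S8}
$$

*If instead $U$ and the $g_i$ are periodic, the same holds with a periodic $\phi$.*

*Proof.* For $\theta\in[0,1]$ define

$$
w_{i,\theta}(s)=\frac{e^{-\theta g_i(s)}}{\int_0^1e^{-\theta g_i}},\qquad \Psi_\theta(x)_i=\int_0^{x_i}w_{i,\theta}(s)\,ds .
$$

Each $\Psi_\theta$ is a diffeomorphism of the cube that preserves its faces, or of the torus in the periodic case. The map $\Psi_0$ is the identity. Jensen's inequality bounds the denominator below by $e^{-1}$, so $w_{i,\theta}\le e^{1-\theta g_i}$.

Let a dot denote $\partial_\theta$, and put $\bar g_i=\int g_iw_{i,\theta}$. Then $\dot w_{i,\theta}=(\bar g_i-g_i)w_{i,\theta}$. The derivative of $\bar g_i$ is minus a variance, so $\bar g_i\le1$. The positive and negative parts of $\dot w_{i,\theta}$ have equal integrals, each at most $\bar g_i$. Hence every component of $\dot\Psi_\theta$ is bounded by $1$.

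Consider the pulled-back field $U^\theta_i(x)=U_i(\Psi_\theta(x))\,w_{i,\theta}(x_i)$. Direct differentiation gives Cartan's homotopy formula,

$$
\dot U_i^\theta=\partial_i\big[U(\Psi_\theta)\cdot\dot\Psi_\theta\big]+F_i^\theta,\qquad F_i^\theta=w_{i,\theta}(x_i)\sum_{l\ne i}(\partial_lU_i-\partial_iU_l)(\Psi_\theta)\,(\dot\Psi_\theta)_l .
$$

Set $\phi=-\int_0^1U(\Psi_\theta)\cdot\dot\Psi_\theta\,d\theta$. This function has the stated support or periodicity, and $|\phi|\le\sqrt d$. Integration over $\theta$ gives $U'=U^1-\int_0^1F^\theta d\theta$. Therefore

$$
|U_i'|\le e^{1-g_i}+2(d-1)\,e\int_0^1e^{-\theta g_i}d\theta\le\frac{e+4(d-1)e}{1+g_i}. \qquad\blacksquare
$$

We now choose the weights. The conditional density $p_\Omega=p_s/\mu_\Omega$ lies between $1/\Gamma$ and $\Gamma$ on $\Omega$, so $\|v\|^2\le\Gamma\Sigma_\Omega$. Take

$$
g_i(s)=\|v\|^{-2}\int_{\Omega\cap\{x_i=s\}}v_i^2 ,
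$$

or $g_i=0$ if $v$ vanishes on $\Omega$. With the resulting field $U'$, put $V=v\cdot U'-j_\Omega$ on $\Omega$.

**Lemma S3.** *We have $\int_\Omega Vp_\Omega\,dx=0$ and $\|V\|\le C\sqrt{\Sigma_\Omega}$. Suppose that $\chi\in H^1(\Omega)$ has zero Lebesgue mean, or vanishes on a subset of $\Omega$ of volume at least $1/2$. Then*

$$
\int_\Omega|V|\chi^2dx\le C\sqrt{\Sigma_\Omega}\,\|\nabla\chi\|^{n/2}\|\chi\|^{2-n/2}\qquad(n\le4), \tag{S9}
$$

$$
\int_\Omega|V||\chi|^{n/(n-2)}dx\le C\sqrt{\Sigma_\Omega}\,\|\nabla\chi\|^{n/(n-2)}\qquad(n\ge5). \tag{S10}
$$

*Proof.* The mean vanishes because $\langle v\cdot\nabla\phi\rangle=0$. Write $V=\sum_iV_i$ with $V_i=v_iU_i'-j_\Omega/d$. By Eq. (S8), on *every* cross section $\{x_i=s\}$,

$$
\|V_i\|_{L^2(x_i=s)}\le4ed\,\|v\|\frac{\sqrt{g_i(s)}}{1+g_i(s)}+|j_\Omega|\le C\sqrt{\Sigma_\Omega}.
$$

This bounds $\|V\|$. Next apply the Cauchy–Schwarz inequality on each cross section, followed by the Gagliardo–Nirenberg or Sobolev inequality on the $n$-dimensional cube:

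$$
\|\chi\|_{L^4}\le C\|\chi\|_{H^1}^{n/4}\|\chi\|_{L^2}^{1-n/4}\quad(n\le4),\qquad\|\chi\|_{L^{2n/(n-2)}}\le C\|\chi\|_{H^1}\quad(n\ge5).
$$

Integrate over $s$ with Hölder's inequality, using $n/(n-2)\le2$ in the second case, and sum over $i$. Under either hypothesis on $\chi$, the Poincaré inequality on the cube gives $\|\chi\|_{H^1(\Omega)}\le C\|\nabla\chi\|$. ∎

### S3. Proof of the concentration inequalities

*Proof of Theorem 1.* Write $R=R(T,\alpha,\Sigma_\Omega)$, $\eta=\sqrt{L/T}$, and $\Delta=J_t(U')-j_\Omega T_t$. The quantity $J_t-j_\Omega T_t$ differs from $\Delta$ by $\phi(X_t)-\phi(X_0)$, which is at most $2\sqrt d$ in absolute value. Since $TR\ge\sqrt{TL}\ge1$, it suffices to prove the theorem for $\Delta$.

Let $E$ be any event of probability $\delta>\alpha/4$, and put $\tau=\mathbb E[T_t\mid E]+T$. We claim that

$$
|\mathbb E[\Delta\mid E]|\le C_0\,\tau R \tag{S11}
$$

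with $C_0=C_0(d,\Gamma)$. Granting this, neither of the events $\{\pm\Delta>C_0(T_t+T)R\}$ can have probability above $\alpha/4$, and the theorem follows.

Take $h$ and $u$ from Lemma S1, and put $H=\mu_\Omega h$ on $\Omega$. Then

$$
\mathbb E[\Delta\mid E]=\langle u\cdot U'\rangle+I,\qquad I=\int_\Omega VHp_\Omega\,dx .
$$

The definition of $h$ and Eq. (S2) give

$$
\int_\Omega H\,dx\le\Gamma\tau,\qquad\|\nabla\sqrt H\|^2\le\Gamma L . \tag{S12}
$$

The field $U'$ is bounded and supported in $\Omega$. Hence Eq. (S5) gives $|\langle u\cdot U'\rangle|\le C\sqrt{\tau L}\le C\tau\eta$. It remains to bound $I$.

*Case $d\le5$.* Write $\sqrt H=\bar\psi+\chi$, where $\bar\psi$ is the Lebesgue mean. By Eq. (S12) and the Poincaré inequality, $\bar\psi^2\le\Gamma\tau$ and $\|\chi\|^2\le C\min(\tau,L)$. The constant $\bar\psi^2$ contributes nothing to $I$. Lemma S3, applied to the terms $2\bar\psi\chi$ and $\chi^2$, gives

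$$
|I|\le C\sqrt{\Sigma_\Omega}\Big[\sqrt{\tau\min(\tau,L)}+L^{n/4}\min(\tau,L)^{1-n/4}\Big].
$$

Let $G(y)=y$ for $y\le1$ and $G(y)=y^{n/2}$ for $y\ge1$. Considering $L\le\tau$ and $L\ge\tau$ separately, we find that the bracket is at most $2\tau G(\sqrt{L/\tau})$. Since $G$ is increasing and $\tau\ge T$, this is at most $2\tau G(\eta)$. Equation (S11) follows.

*Case $d\ge6$.* Let $H_0=2\Gamma\tau$, and split $H=\min(H,2H_0)+(H-2H_0)_+$. For the first part,

$$
\|\nabla\min(H,2H_0)\|^2\le8H_0\|\nabla\sqrt H\|^2\le C\tau L .
$$

Subtract its mean and use the Poincaré inequality together with $\|V\|\le C\sqrt{\Sigma_\Omega}$. Its contribution to $|I|$ is then at most $C\sqrt{\Sigma_\Omega\tau L}\le C\tau\sqrt{\Sigma_\Omega}\,\eta$.

For the second part take $q=2(n-2)/n\in(1,2)$. Then $2/q=n/(n-2)$ and $(q-1)/q=1/\gamma_d$. By Eq. (S12) and Markov's inequality, the function $\chi=(H^{q/2}-H_0^{q/2})_+$ vanishes on at least half of $\Omega$. Where $H\ge2H_0$ we have $\chi\ge(1-2^{-q/2})H^{q/2}$, so $(H-2H_0)_+\le C\chi^{2/q}$.

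Equation (S3) and the assumption $T\ge\mu_\Omega t$ give

$$
\|\nabla\chi\|^2\le C(\mu_\Omega t/\delta)^{q-1}\le C(T/\alpha)^{q-1}.
$$

By Eq. (S10), the second part contributes at most $C\sqrt{\Sigma_\Omega}(T/\alpha)^{1/\gamma_d}\le C\tau R$. This proves Eq. (S11). ∎

*Proof of Corollary 2.* Write

$$
J_t-jt=(J_t-j_\Omega T_t)+j_\Omega(T_t-\mu_\Omega t).
$$

Apply Theorem 1 with $T=t$ to the first term, and use $T_t\le t$. For the second, use Eq. (S7) and the trivial bound $|T_t-\mu_\Omega t|\le t$. With probability at least $1-\alpha/2$, that term is at most

$$
t\sqrt{\Sigma_\Omega}\,\min\big(1,\eta\lambda_{\rm gap}^{-1/2}\big)\le t\big(1+\lambda_{\rm gap}^{-1/2}\big)R
$$

in absolute value. This proves Eq. (6).

For Eq. (7), note that $G(\eta)\le\eta$ if $d\le3$, and $G(\eta)\le\eta+\eta^{n/2}$ if $d=4,5$. Let $\alpha$ be the right side of Eq. (7), which we may assume is less than $1$. For suitable $c$ and $C$, each term of the radius in Eq. (6) is then at most $a/3$. ∎

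### S4. Proof of optimality

The upper bound in Theorem 3 is Corollary 2, so we prove the lower bound. Constants may now depend on $p_s$ and $U$. We take $t_0$ large and $\alpha_0$ small, so that both $t$ and $L$ are large.

#### A. Ring vortices

Since $U$ is not a gradient, some component of its curl is nonzero at an interior point $x_0$ of $\Omega$. By Stokes' theorem, $U$ has nonzero circulation around a small circle centered at $x_0$ in the corresponding coordinate plane. Let $\omega$ be the vector field generating rotations about $x_0$ in that plane, oriented so that the circulation is positive. Let $\rho$ be the distance to the circle. Then $\nabla\cdot\omega=0$, and $\rho$ is invariant under the rotations.

Fix $r_0<1$ so small that $4r_0$ is less than the radius of the circle and the tube $\{\rho\le4r_0\}$ lies in the interior of $\Omega$. Decreasing $r_0$ if necessary, the orbit average $\overline{\omega\cdot U}$ is at least some $c>0$ on this tube.

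Solve $\omega\cdot\nabla\phi_0=\omega\cdot U-\overline{\omega\cdot U}$ by integrating along orbits, and cut $\phi_0$ off outside $\{\rho\le3r_0\}$. The field $U_0=U-\nabla\phi_0$ then satisfies $\omega\cdot U_0\ge c$ on $\{\rho\le2r_0\}$. Moreover, $|J_t-J_t(U_0)|\le C$.

Let $\beta$ be a smooth function with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $r\le r_0$ put

$$
v_r=A_r\,\beta(\rho/r)\,\omega/p_s ,
$$

where $A_r\asymp r^{-n/2}$ is chosen to make $\Sigma_\Omega=1$. Then $\nabla\cdot(p_sv_r)=0$. The drift $\nabla\log p_s+\sqrt\Sigma\,v_r$ is therefore smooth and Lipschitz, has invariant density $p_s$, and has $\Sigma_\Omega=\Sigma$. The function $W_r=v_r\cdot U_0$ satisfies

$$
W_r\ge0,\qquad W_r\ge c\,r^{-n/2}\ \text{ on }\{\rho\le r\},\qquad\langle W_r\rangle\asymp r^{n/2}. \tag{S13}
$$

#### B. The Gaussian terms

We use the standard change-of-measure bound. If a path law $\widetilde{\mathbb P}$ has relative entropy at most $L/4$ with respect to $\mathbb P$, and $\widetilde{\mathbb P}(A)\ge\frac12$, then $\mathbb P(A)\ge\frac14e^{-L/2}$. For large $L$ this exceeds $\alpha$.

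First let $\mathbb P$ be the equilibrium dynamics, for which $j=0$. Let $\widetilde{\mathbb P}$ have the same density and the velocity $\eta v_{r_0}$. By Girsanov's theorem, the relative entropy is $t\eta^2\mu_\Omega/4\le L/4$.

Under $\widetilde{\mathbb P}$ the mean current is $\eta\langle W_{r_0}\rangle$. By Corollary 2, $\overline J_t$ lies within $C(1+\eta)/\sqrt t$ of it with probability at least $1/2$. This error is less than half the mean, because $t$ and $\eta\sqrt t=\sqrt L$ are large. Hence $R^*\ge c\eta$.

Next let $\Sigma\ge1$, and let $\mathbb P$ have the velocity $v=\sqrt\Sigma\,v_{r_0}$. Put

$$
\varphi=\beta(\rho/2r_0)-\langle\beta(\rho/2r_0)\rangle,\qquad\epsilon=c_1\min(1,\eta),\qquad c_1\le\tfrac12 .
$$

The function $\varphi$ is a positive constant on the support of $v$. There is therefore a steady state $\widetilde{\mathbb P}$ with density $(1+\epsilon\varphi)p_s$ and the same velocity $v$. Its mean current exceeds that of $\mathbb P$ by $c\epsilon\sqrt\Sigma$.

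The two drifts differ by $\nabla\log(1+\epsilon\varphi)$. The relative entropy is thus at most $C\epsilon^2(1+t)$, which is at most $L/4$ if $c_1$ is small. The contrast, the gap, and $\Sigma_\Omega$ change by a factor of at most $3$.

By Corollary 2, the error of $\overline J_t$ under $\widetilde{\mathbb P}$ is at most $C\sqrt{\Sigma/t}$ with probability at least $1/2$. This is less than half the shift, because $\epsilon\sqrt t$ is large. Hence $R^*\ge c\sqrt\Sigma\min(1,\eta)$. For $\Sigma\le1$ this bound already follows from $R^*\ge c\eta$. Altogether,

$$
R^*\ge c\big[\eta+\sqrt\Sigma\min(1,\eta)\big]. \tag{S14}
$$

#### C. Staying in a thin ring

Let $\mathcal L$ be the generator of the dynamics with velocity $\sqrt\Sigma\,v_r$. This velocity does not change $\rho$, so $|\mathcal L\rho^2|\le C$ on the tube, uniformly in $\Sigma$ and $r$. For $f=1-\rho^2/r^2$, on $\{\rho<r\}$,

$$
\mathcal Lf^2\ge r^{-2}\big[-Cf+8(1-f)\big]\ge-C_1r^{-2}f^2
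$$

if $C_1$ is large enough. Hence $e^{C_1s/r^2}f(X_s)^2$, stopped on leaving $\{\rho<r\}$, is a submartingale. It follows that

$$
\mathbb P\big(\rho(X_{s'})<r\text{ for all }s'\le s\big)\ge\tfrac9{16}\,\mu(\rho\le r/2)\,e^{-C_1s/r^2}. \tag{S15}
$$

For our fixed density, this gives

$$
\mathbb P\big(\rho(X_{s'})<r\text{ for all }s'\le s\big)\ge c\,r^ne^{-C_1s/r^2}. \tag{S16}
$$

We also need to pass from $W_r$ to the current. By Eq. (S6) with $\xi=U_0$,

$$
\mathbb P\Big(\int_0^tW_r\,ds\ge y\Big)\ge2\alpha\quad\Longrightarrow\quad R^*\ge\sqrt\Sigma\Big(\frac yt-\langle W_r\rangle\Big)-C\eta . \tag{S17}
$$

Since $R^*\ge c\eta$, the term $C\eta$ can be absorbed at the cost of a constant factor.

*Case $d\le5$.* Equation (S14) covers any bounded range of $\eta$, so assume that $\eta$ is large. By Eq. (S16), the path stays in the ring throughout $[0,t]$ with probability at least $e^{-C_2t/r^2}$. Choose $r=\sqrt{2C_2}/\eta\le r_0$. This probability is then at least $e^{-L/2}\ge2\alpha$.

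Equations (S13) and (S17), with $y=ct\,r^{-n/2}$, give $R^*\ge c\sqrt\Sigma\,\eta^{n/2}$. The mean $\langle W_r\rangle$ is negligible here because $r$ is small. Together with Eq. (S14), this proves Theorem 3 for $d\le5$.

*Case $d\ge6$.* Let $Y$ be the time spent in $\{\rho<r\}$ up to time $t$. Let $E=\{Y\ge r^2\}$ and $\delta=\mathbb P(E)$. Apply Eq. (S16) to each interval $[s,s+r^2]\subset[0,t]$ and integrate over $s$. This gives

$$
\mathbb E[Y\mathbb 1_E]\ge c\,t\,r^n .
$$

For an upper bound, take $h$ from Lemma S1. Its Lebesgue mean $\bar h$ on $\Omega$ is at most $Ct$, and Eq. (S3) with $q=2$ gives $\|\nabla h\|^2\le Ct/\delta$.

The tube $\{\rho<r_0\}$ is the product of a circle and an $n$-dimensional ball. Apply Hölder's inequality and the Sobolev inequality to $h-\bar h$ on each ball, and integrate over the circle. With the Poincaré inequality on $\Omega$, this yields $\int_{\rho<r}|h-\bar h|\,dx\le Cr^{(n+2)/2}\|\nabla h\|$. Therefore

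$$
\frac{c\,t\,r^n}\delta\le\mathbb E[Y\mid E]=\langle h\mathbb 1_{\rho<r}\rangle\le C\Big(t\,r^n+r^{(n+2)/2}\sqrt{t/\delta}\Big).
$$

It follows that $\delta\ge c_2\min(1,t\,r^{n-2})$.

Choose $r$ so that $c_2t\,r^{n-2}=2\alpha$. For small $\alpha_0$ we have $r\le r_0$ and $t\,r^{n-2}\le1$, so $\delta\ge2\alpha$. On $E$,

$$
\int_0^tW_r\,ds\ge y:=c\,r^{2-n/2}\asymp(t/\alpha)^{1/\gamma_d}.
$$

In comparison, $t\langle W_r\rangle\le Ct\,r^{n/2}\le C\alpha y$. Equation (S17) now gives $R^*\ge c\sqrt\Sigma\,t^{-1}(t/\alpha)^{1/\gamma_d}$.

If $\eta\le1$, Eq. (S14) supplies the remaining terms of $R$. If $\eta\ge1$, then $t^{-1}(t/\alpha)^{1/\gamma_d}\ge cL/t\ge c\eta$, so the term $\sqrt\Sigma\,\eta$ is already covered. This completes the proof of Theorem 3. ∎

### S5. Proof of the explicit bound

Write $\lambda=4\pi^2$. We first show that for smooth $V$ of mean zero on the $(d-1)$-dimensional unit torus, and for $\psi\in H^1$,

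$$
\int V\psi^2\le2\sqrt{\kappa_d/\lambda}\;\|V\|\,\|\psi\|\,\|\nabla\psi\| . \tag{S18}
$$

For $d=2$, let $\Lambda$ be the largest eigenvalue of $\partial^2+V$ on the circle. Let $z$ be the logarithmic derivative of its positive eigenfunction. Then $z'+z^2+V=\Lambda$, $\int z=0$, and $\Lambda=\int z^2$. Consequently,

$$
\|V\|^2=\|z'\|^2+\|z^2-\Lambda\|^2\ge\lambda\Lambda .
$$

Applied to $kV$, this gives $k\int V\psi^2\le\|\psi'\|^2+k^2\|V\|^2\|\psi\|^2/\lambda$. Optimizing over $k>0$ proves Eq. (S18).

For $d=3$, write $\psi=\bar\psi+\chi$ with $\chi$ of mean zero. By Ref. [17], every mean-zero function on the square two-dimensional torus satisfies $\int\chi^4\le\frac{3\pi}{32}\|\chi\|^2\|\nabla\chi\|^2$. Hence

$$
\int V\psi^2\le\|V\|\Big(\frac{2|\bar\psi|}{\sqrt\lambda}+\sqrt{\frac{3\pi}{32}}\,\|\chi\|\Big)\|\nabla\psi\|\le\sqrt{\frac4\lambda\Big(1+\frac{3\pi^3}{32}\Big)}\;\|V\|\,\|\psi\|\,\|\nabla\psi\| .
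$$

Since $1+3\pi^3/32<4$, Eq. (S18) follows.

We now prove Proposition 4. By incompressibility, the flux of $v$ through $\{x_1=s\}$ does not depend on $s$, and so it is zero. Define

$$
k(s)=1+\frac{\kappa_d}\lambda\int_{x_1=s}v_1^2,\qquad A=\Big(\int_0^1k^{-1/2}\Big)^{-1},\qquad\xi=A\,k(x_1)^{-1/2}e_1 .
$$

Jensen's inequality gives $A^2\le\int_0^1k\le1+\kappa_d\Sigma/\lambda$. The field $e_1-\xi$ is the gradient of a periodic function of oscillation at most $1$, so $|J_t-J_t(\xi)|\le1$.

Let $E=\{J_t\ge1+y\}$ have probability $\delta>0$, and apply Lemma S1. On each cross section, Eq. (S18) and the Cauchy–Schwarz inequality give

$$
\int_{x_1=s}(hv_1+u_1)\le2\sqrt{k(s)}\,\Big(\int_{x_1=s}h\Big)^{1/2}\Big(\int_{x_1=s}\Big[|\nabla\sqrt h|^2+\frac{|u|^2}{4h}\Big]\Big)^{1/2}.
$$

Multiply by $Ak(s)^{-1/2}$ and integrate over $s$. Equations (S1) and (S2) yield

$$
y\le\mathbb E[J_t(\xi)\mid E]\le2A\sqrt{t\log(1/\delta)},
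$$

which is Eq. (9).

Finally, take $d=2$ and $v=\sqrt{2\Sigma}\cos(2\pi x_2)e_1$. Then $J_t/\sqrt t$ converges in law to a centered Gaussian with the Taylor dispersion variance $2(1+\Sigma/\lambda)$ [18]. Its tail rules out any $\kappa_2<1$. ∎
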